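# Surrogate Dimension Reduction with More Surrogates than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study cumulative slicing estimation when $p$ predictors are observed through $r\ge p$ linear surrogates, with a primary sample of size $n$ and a validation sample of size $m$. Let $N=\min(m,n)$. Under eigenvalue bounds, a nonvanishing signal, and bounded fourth moments of linear forms in the predictors, the minimax squared error for the target subspace has order $\min\{1,(p/N)(1+r/m)\}$. Consistency is therefore possible exactly when $p=o(N)$ and $pr=o(mN)$, and $r$ may far exceed both sample sizes. The upper bound needs only two moments of the measurement errors. When $p\log N=o(N)$ and $pr\log^2N=o(mN)$, a median version of the estimator is strongly consistent. In the same range, under higher moment and nondegeneracy conditions, contrasts are asymptotically normal with standard deviation of the optimal order $\{(1+r/m)/N\}^{1/2}$.

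*Key words and phrases:* Central subspace, cumulative slicing, diverging parameters, many instruments, measurement error, minimax rate, validation data.

## 1. Introduction

When the predictors in a regression are expensive to measure, one often records many cheap surrogates and obtains the true predictors only in a small validation study. The number of surrogates can then exceed the size of that study. We consider dimension reduction in this situation, using the model of Carroll and Li (1992),
$$Y\perp\!\!\!\perp X\mid B^\tau X,\qquad W=\Gamma X+\delta. \tag{1.1}$$
Here $X\in\mathbb R^p$ is the predictor, $W\in\mathbb R^r$ is the surrogate, $r\ge p$, $\Gamma$ is an unknown matrix, $\tau$ denotes transposition, and $\delta$ is independent of $(X,Y)$. The aim is to recover the central subspace $\mathcal S_{Y|X}$ (Cook (1998)). We observe $n$ copies of $(W,Y)$ and, independently, $m$ copies of $(X,W)$. We write $N=\min(m,n)$.

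Carroll and Li (1992) and Li and Yin (2007) replaced $X$ by $U=LW$, where $L=\operatorname{cov}(X,W)\Sigma_W^{-1}$. Zhang, Zhu, and Zhu (2014) combined this device with the cumulative slicing of Zhu, Zhu, and Feng (2010) and let $p$ diverge. For $m<n$, their Theorem 1 gives the almost sure rate $p\log m/\sqrt m$ under coordinatewise fourth moments of $X$ and $\delta$. Their Theorem 2 gives asymptotic normality for $p=o(m^{1/3})$. Their rates do not track $r$, and their estimator is undefined for $r\ge m$ because it inverts the validation covariance matrix of $W$. The likelihood methods of Nghiem et al. (2023) take $\Gamma=I_p$ and a known error covariance, with theory for fixed $p$.

Without measurement error, Lin, Zhao, and Liu (2018) and Wang, Yu, and Zhu (2021) showed that sliced inverse regression and cumulative slicing, respectively, are consistent only when $p=o(n)$, and that this suffices under light tails. For least squares and related functionals, normal approximations in nearly linear dimension have been obtained by stochastic gradient descent (Agrawalla, Balasubramanian, and Ghosal (2025)) and by higher-order debiasing (Chang and Kuchibhotla (2026); Liu et al. (2026)). In all of this work, a Gram matrix of dimension below the sample size is inverted, explicitly or implicitly.

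Here we determine how $n$, $m$, $p$, and $r$ jointly govern the problem. Under eigenvalue and signal bounds, and bounded fourth moments of linear forms in $X$, the minimax squared error has order
$$\min\Big\{1,\ \frac pN+\frac{pr}{mN}\Big\}. \tag{1.2}$$
The second term is the price of not knowing how the surrogates relate to the predictors. It dominates once $r>m$, and no increase in $n$ removes it. If, for example, $m\asymp n$ and $p=m^{1/2}$, consistency is possible if and only if $r=o(m^{3/2})$. We obtain strong consistency and, under further moment and nondegeneracy conditions, asymptotic normality within logarithmic factors of this boundary. We also find the range of $p$ for strong consistency under coordinatewise fourth moments alone: for $r\asymp p$ and $m\le n$, the boundary is $p\asymp(m/\log m)^{1/2}$.

The closest ideas come from instrumental variables. We treat $W$ as an instrument in a two-sample problem (Angrist and Krueger (1992)) and remove a bias by sample splitting (Angrist and Krueger (1995)). For fixed $p$ and $m\asymp n$, the condition $r=o(m^2)$ is the analogue of the many-weak-instrument condition of Chao and Swanson (2005). Mikusheva and Sun (2022) showed that their condition is necessary, and Ye, Shao, and Kang (2021) studied a two-sample version. Those papers have a fixed number of regressors. To our knowledge, the rate (1.2), and limit theory with both a diverging $p$ and $r\gg N$, are new.

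Section 2 presents the estimator, its properties, and the lower bounds. Section 3 extends the consistency theorem to known $L$ and to replication data. Section 4 lists some limitations. Proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

### 2.1. Rationale of the method

We take $E(X)=0$ and $E(\delta)=0$. If the means are unknown, one can replace consecutive pairs of observations of $X$, $W$, and $\mathbf 1\{Y\le y\}$ by their differences divided by $\sqrt2$. This halves the sample sizes and affects only constants in the proofs.

Let $F$ be the distribution function of $Y$, and put
$$\beta(y)=\Sigma_X^{-1}\operatorname{cov}(X,\mathbf 1\{Y\le y\}),\qquad \Omega=\int\beta(y)\beta^\tau(y)\,dF(y).$$
Our target is the column space $\mathcal S$ of $\Omega$, with dimension $K$ and orthogonal projection $P$. Under the linearity condition, that $E(X\mid B^\tau X)$ is linear in $B^\tau X$, we have $\mathcal S\subseteq\mathcal S_{Y|X}$ (Zhu, Zhu, and Feng (2010)). By Proposition 1 of Zhang, Zhu, and Zhu (2014), $\beta(y)=\Sigma_U^{-1}\operatorname{cov}(U,\mathbf 1\{Y\le y\})$. Their kernel matrix is thus $\Omega\Sigma_U$, and it has the same column space.

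Let $H=\operatorname{cov}(W,X)=\Gamma\Sigma_X$, $A=H^\tau H$, and $V(y)=\operatorname{cov}(W,\mathbf 1\{Y\le y\})$. Since $\delta$ is independent of $Y$,
$$V(y)=H\beta(y),\qquad\text{and hence}\qquad A\beta(y)=H^\tau V(y). \tag{2.1}$$
This $p$-dimensional system does not involve $\Sigma_W^{-1}$. Substituting one estimate of $H$ twice into $A$ would create a bias of order $r/m$, so we use two independent estimates. Inverting an estimate of $A$ would create a further bias, so we solve (2.1) iteratively with fresh data at each step.

### 2.2. Estimation procedure

Let $c_0\in(0,1)$ be the constant in (C1) below, and let $q=1-c_0^2$. Given a number of steps $T$, set
$$\pi_j=\frac1{4\min\{(j+1)(j+2),T\}},\qquad n_j=\lfloor\pi_jn\rfloor,\qquad m_j=\lfloor\pi_jm\rfloor,\qquad 0\le j<T.$$
Then $\sum_j\pi_j\le1/2$ and $1/\pi_j\le4\min\{(j+2)^2,T\}$.

At step $t=T-j$, take one new primary batch of size $n_j$ and two new validation batches of size $m_j$. Let $V_t(y)$ be the average of $W\mathbf 1\{Y\le y\}$ over the primary batch. Let $H_t$ and $H_t^*$ be the averages of $WX^\tau$ over the two validation batches. Starting from $\beta_0=0$, compute
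$$\beta_t(y)=\beta_{t-1}(y)+c_0H_t^{*\tau}\{V_t(y)-H_t\beta_{t-1}(y)\},\qquad t=1,\dots,T. \tag{2.2}$$
Growing batches are a familiar device in stochastic optimization (Friedlander and Schmidt (2012)). Here they keep the term $pr/(mN)$ free of logarithmic factors.

At least $n/2$ responses remain unused. Let $\widehat F$ be their empirical distribution, and let $\widehat\Omega=\int\beta_T\beta_T^\tau\,d\widehat F$. The $K$ leading eigenvectors of $\widehat\Omega$ span our estimator $\widehat{\mathcal S}$, with projection $\widehat P$.

For strong consistency we use median selection, as in Hsu and Sabato (2016). Split each sample into $k=\lceil7\log N\rceil$ blocks of equal size, discarding remainders. Compute $\widehat P_1,\dots,\widehat P_k$ from the blocks, each tuned as in Theorem 1(a). Let $\widetilde P$ be the one that is the center of the smallest Frobenius ball containing more than half of them.

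### 2.3. Asymptotic results

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The positive constants $c$ and $C$ depend only on $c_0$. Limits are taken along a sequence of models indexed by $N$. We assume the following, with $c_0$, $K$, and $d$ known.

(C1) The eigenvalues of $\Sigma_X$ and $A$ lie in $[c_0,1/c_0]$, $\|\Sigma_W\|\le1/c_0$, and the $K\ge1$ nonzero eigenvalues of $\Omega$ are at least $c_0$.

(C2) $\|E(|X|^2XX^\tau)\|\le d/c_0$ for some $d\ge p$.

Since $\Sigma_U=H^\tau\Sigma_W^{-1}H$, the condition on $A$ amounts to the usual one on $\Sigma_U$ when $\Sigma_W$ is well conditioned. In (C2) one can take $d=p$ if all unit linear forms in $X$ have bounded fourth moments. If only the coordinates do, as in Zhang, Zhu, and Zhu (2014), one can take $d=p^2$. Neither condition involves more than two moments of $\delta$. Define
$$\rho^2(\ell)=\ell\Big(\frac pn+\frac dm\Big)+\ell^2\frac{pr}{mN},\qquad\rho=\rho(1),\qquad s^2=\frac1N\Big(1+\frac rm\Big).$$
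When $d=p$, we have $\rho^2\asymp ps^2$.

**Theorem 1.** *Assume* (C1) *and* (C2).

(a) *If $\rho\le c$ and $T=\lceil2\log\rho/\log q\rceil$, then $E\|\widehat P-P\|_F^2\le C\rho^2$.*

(b) *If $\rho(\log N)\to0$ then, for large $N$,*
$$\Pr\{\|\widetilde P-P\|_F>C\rho(\log N)\}\le N^{-2}.$$
*Consequently, $\|\widetilde P-P\|_F=O\{\rho(\log N)\}$ almost surely.*

For $r\asymp p$ and $m\le n$, the earlier almost sure rate was $p\log m/\sqrt m$. Part (b) gives $p(\log m/m)^{1/2}$ under coordinatewise fourth moments, and $(p\log m/m)^{1/2}$ when $d=p$.

For asymptotic normality we strengthen (C2).

(C3) $E(v^\tau X)^8\le1/c_0$ and $E(u^\tau\delta)^4\le1/c_0$ for all unit vectors $v$ and $u$.

This implies (C2) with $d=p$. Take unit vectors $b\in\mathcal S$ and $e\perp\mathcal S$. With $\Omega^+$ the Moore–Penrose inverse, put
$$f(Y)=\int\mathbf 1\{Y\le y\}\beta^\tau(y)\Omega^+b\,dF(y),\qquad\Sigma(a)=\operatorname{cov}(WX^\tau a),$$
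$$Q_j=\frac{\operatorname{cov}\{Wf(Y)\}}{n_j}+\frac{\Sigma(b)}{m_j},\qquad a_j=c_0(I_p-c_0A)^je,$$
and
$$\sigma^2=\sum_{j=0}^{T-1}\Big[a_j^\tau H^\tau Q_jHa_j+\frac{\operatorname{tr}\{Q_j\Sigma(a_j)\}}{m_j}\Big]. \tag{2.3}$$

**Theorem 2.** *Assume* (C1) *and* (C3)*, let $T=\lceil\log N/|\log q|\rceil$, and suppose that*
$$p\log N=o(N),\qquad pr\log^2N=o(mN).$$
*Then $\sigma\le Cs$. Suppose also that $\liminf\sigma/s>0$, which holds whenever $\lambda_{\min}(\Sigma_\delta)\ge c_0$. Then every $\widehat b\in\widehat{\mathcal S}$ with $|\widehat b-b|=o_P(1)$, for instance $\widehat b=\widehat Pb$, satisfies*
$$e^\tau\widehat b/\sigma\to N(0,1)\quad\text{in distribution}.$$

For $r\asymp p$, the range is $p=o(N/\log N)$, in place of $p=o(N^{1/3})$. The rate is $\sqrt N$ as long as $r=O(m)$. For larger $r$, the trace terms in (2.3) dominate and the rate becomes $(mN/r)^{1/2}$.

Theorem 2 also covers the coordinates of the subspace. Suppose $\mathcal S$ has a basis matrix $B$ of bounded norm whose top $K\times K$ block is the identity, and normalize a basis $\widehat B$ of $\widehat{\mathcal S}$ in the same way. Let $u_l$ denote the $l$-th coordinate vector. For $l>K$, the error $\widehat B_{li}-B_{li}$ is the inner product of the $i$-th column of $\widehat B$ with $u_l-\sum_{h\le K}B_{lh}u_h$, and the latter vector is orthogonal to $\mathcal S$. Because $\sigma$ is nonrandom, estimates from a fixed number of equal subsamples yield an asymptotically valid $t$-interval (Ibragimov and Müller (2010)).

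### 2.4. Lower bounds

Fix a sufficiently small absolute constant $c_0$, and let $r\ge p\ge2$. Let $\mathcal P$ be the class of models (1.1) that satisfy the linearity condition, (C1), and (C2), and for which $\mathcal S=\mathcal S_{Y|X}$ is spanned by a single vector $b=(b_1,\dots,b_p)^\tau$. Let $\mathcal G$ consist of the jointly normal models in $\mathcal P$ that satisfy $\Sigma_W=I_r$, (C3), and $\lambda_{\min}(\Sigma_\delta)\ge c_0$.

**Theorem 3.** *Let $\check P$ be any estimator of $P$.*

(a) *For some model in $\mathcal G$,*
$$\Pr\{\|\check P-P\|_F^2\ge c\min(1,ps^2)\}\ge1/16.$$
*If $ps^2\le1$, then every estimator of $b_2/b_1$ has error at least $cs$ with probability at least $1/8$, for some model in $\mathcal G$ with $|b_1|\ge|b|/2$.*

(b) *For some model in $\mathcal P$,*
$$\Pr(\|\check P-P\|_F\ge1/2)\ge e^{-2m/d}/2.$$
*If $d\le p^2$, the coordinates of $X$ and $\delta$ in this model have bounded fourth moments.*

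Theorems 1(a) and 3 together give the following.

**Corollary 1.** *Uniformly consistent estimation over $\mathcal P$ is possible if and only if $\rho\to0$. When $d=p$, the minimax value of $E\|\check P-P\|_F^2$ over $\mathcal P$ has the order* (1.2).

Part (a) also shows that the standard deviation in Theorem 2 has the optimal order, even if $\Sigma_W$ is known.

Part (b) explains the logarithm multiplying $d$ in Theorem 1(b). If $d\ge2m/\log m$, the error probability is at least $1/(2m)$, which is not summable. When the experiments for different $m$ are independent, the second Borel–Cantelli lemma then rules out strong consistency. Under coordinatewise fourth moments alone, with $r\asymp p$ and $m\le n$, strong consistency is thus attainable for $p=o\{(m/\log m)^{1/2}\}$ and can fail for every estimator once $p\ge(2m/\log m)^{1/2}$.

## 3. Some Extensions

Zhang, Zhu, and Zhu (2014) considered two other designs, in which $r$ plays no separate role. In both, we replace (2.2) by
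$$\beta_t(y)=\beta_{t-1}(y)+c_0\{C_t(y)-A_t\beta_{t-1}(y)\}.$$

If $L$ is known, let $A_t$ and $C_t(y)$ be the averages of $UU^\tau$ and $U\mathbf 1\{Y\le y\}$ over the primary batch. Take $A=\Sigma_U$ and $N=n$, and impose (C2) on $U$.

With replication data, $\Gamma=I_p$ and we observe $m$ pairs $(W_1,W_2)$ that share the same $X$ and have independent errors. Let $A_t$ be the average of $W_1W_2^\tau$ over $m_j$ new pairs, let $C_t=V_t$, and take $A=\Sigma_X$.

**Corollary 2.** *Under* (C1) *and* (C2)*, with these conventions, Theorem 1 holds with $\rho^2(\ell)=\ell d/n$ when $L$ is known, and with $\rho^2(\ell)=\ell(p/n+d/m)$ for replication data.*

## 4. Concluding Remarks

The number of surrogates affects the order of the minimax error only when it exceeds the validation sample size. From there on, the squared error grows linearly in $r$, up to the boundary $pr\asymp mN$.

Our results concern a new estimator and the subspace $\mathcal S$, not the plug-in kernel matrix of Zhang, Zhu, and Zhu (2014). Theorem 2 is proved only for validation data, and (C3) bounds moments in all directions, so it is not implied by their coordinatewise conditions. The tuning uses $c_0$, $d$, and $K$. We have not optimized the constant in the variance or studied finite-sample performance. We do not know whether the factor $\log^2N$ multiplying $pr$ in Theorems 1(b) and 2 can be removed.

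## Appendix

Under (C1), $\|\Gamma\|$, $\|H\|$, and $\|\Sigma_\delta\|$ are at most $C$, because $\Sigma_W=\Gamma\Sigma_X\Gamma^\tau+\Sigma_\delta$. Also $|\Sigma_X^{1/2}\beta(y)|\le1/2$ by the Cauchy–Schwarz inequality. Hence $|\beta(y)|$, $|f|$, and $K$ are at most $C$.

Put $\Delta_t=\beta_t-\beta$, $\xi_t=H_t^{*\tau}(V_t-H_t\beta)$, $D_t=H_t^{*\tau}H_t-A$, and $\Theta=I_p-c_0A$, suppressing the argument $y$. Then $\|\Theta\|\le q$ and
$$\Delta_t=\Theta\Delta_{t-1}+c_0(\xi_t-D_t\Delta_{t-1}). \tag{A.1}$$
By (2.1), $(\xi_t,D_t)$ has mean zero. It is independent of the earlier steps.

**Lemma 1.** *Let $t=T-j$, $m_j\ge d$, and $n_j\ge1$. The following hold for all $y$ and all unit vectors $u,v\in\mathbb R^p$.*

(a) *Under* (C1) *and* (C2)*, $E|\xi_t|^2+E|D_tv|^2\le C\rho^2(1/\pi_j)$.*

(b) *Under* (C1) *and* (C3)*, $E(u^\tau\xi_t)^2+E(u^\tau D_tv)^2\le Cs^2/\pi_j^2$.*

**Proof.** Let $x_0=V_t-V$ and $x_v=(H_t-H)v$. Both are independent of $H_t^*$, and
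$$\xi_t=H_t^{*\tau}(x_0-x_\beta),\qquad D_tv=H_t^{*\tau}x_v+(H_t^*-H)^\tau Hv. \tag{A.2}$$
Since $\delta$ is centered and independent of $X$,
$$Ex_0x_0^\tau\preceq\frac{\Sigma_W}{n_j},\qquad Ex_vx_v^\tau=\frac{\Sigma(v)}{m_j}=\frac{\Gamma\operatorname{cov}(XX^\tau v)\Gamma^\tau+(v^\tau\Sigma_Xv)\Sigma_\delta}{m_j}. \tag{A.3}$$

(a) Sum the second relation over an orthonormal basis of vectors $v$ and use (C2). This gives
$$E(H_t^*-H)(H_t^*-H)^\tau\preceq C(d\,\Gamma\Gamma^\tau+p\Sigma_\delta)/m_j.$$
The last term in (A.2) therefore has mean square at most $Cd/m_j$. Since $m_j\ge d$, we also get
$$EH_t^*H_t^{*\tau}\preceq CM,\qquad M=\Gamma\Gamma^\tau+(p/m_j)\Sigma_\delta.$$
Here $\|M\|\le C$ and $\operatorname{tr}M\le C(p+pr/m_j)$. By (C2), $\operatorname{tr}\operatorname{cov}(XX^\tau v)\le Cd$. Independence and (A.3) yield
$$E|H_t^{*\tau}x_0|^2\le\frac C{n_j}\Big(p+\frac{pr}{m_j}\Big),\qquad E|H_t^{*\tau}x_v|^2\le\frac C{m_j}\Big(d+\frac{pr}{m_j}\Big).$$
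Now use $n_j\ge\pi_jn/2$ and $m_j\ge\pi_jm/2$.

(b) By (C3), $\|\Sigma(v)\|\le C$. Hence $E|H_t^*u|^2\le C(1+r/m_j)$, and for $x=x_0$ or $x=x_v$,
$$E(u^\tau H_t^{*\tau}x)^2\le\|Exx^\tau\|\,E|H_t^*u|^2\le\frac{C(1+r/m_j)}{\min(n_j,m_j)}.$$
Finally, $E\{u^\tau(H_t^*-H)^\tau Hv\}^2=(Hv)^\tau\Sigma(u)Hv/m_j\le C/m_j$. $\square$

**Lemma 2.** *Under* (C1) *and* (C2)*, if $\rho(T)\le c$ then, for all $y$ and $t\le T$,*
$$E|\Delta_t|^2\le C\{q^t+\rho^2(T)\},\qquad E|\Delta_T|^2\le C(q^T+\rho^2).$$

**Proof.** For small $c$, the batch sizes meet the requirements of Lemma 1. By (A.1) and Lemma 1(a),
$$E|\Delta_t|^2\le q^2E|\Delta_{t-1}|^2+C\rho^2(1/\pi_{T-t})\,(1+E|\Delta_{t-1}|^2).$$
We have $\rho^2(1/\pi_j)\le16\min\{\rho^2(T),(j+2)^4\rho^2\}$. For small $c$, the total coefficient of $E|\Delta_{t-1}|^2$ is therefore at most $q$. Iterating, and using $\sum_jq^j(j+2)^4\le C$, gives both bounds. $\square$

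**Proof of Theorem 1.**

*Step 1.* We show that, whenever $\rho(T)\le c$,
$$E\|\widehat P-P\|_F^2\le C(q^T+\rho^2). \tag{A.4}$$
Let $\widehat F$ be based on $n'\ge n/2$ responses. Let $\widehat R$ and $R$ be the $p\times n'$ matrices whose columns are the values of $\beta_T/\sqrt{n'}$ and $\beta/\sqrt{n'}$ at these responses. Then $\widehat\Omega=\widehat R\widehat R^\tau$, and $PR=R$ almost surely. Put $\mathcal E=\|\widehat R-R\|_F$. Since $\widehat F$ is independent of $\beta_T$, Lemma 2 gives
$$E\mathcal E^2\le C(q^T+\rho^2),\qquad E\|RR^\tau-\Omega\|_F^2\le C/n, \tag{A.5}$$
the second bound being a variance bound for an average of bounded matrices.

Among projections of rank $K$, $\widehat P$ minimizes the residual of $\widehat R$. Therefore
$$\|(I-\widehat P)R\|_F\le\|(I-P)\widehat R\|_F+\mathcal E\le2\mathcal E.$$
Outside an event of probability at most $C/n$, we have $RR^\tau\succeq c_0P/2$. The square of the left side is then at least $c_0\|\widehat P-P\|_F^2/4$. Since $\|\widehat P-P\|_F^2\le2K$ always, and $1/n\le\rho^2$, (A.4) follows.

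For the choice of $T$ in (a), $q^T\le\rho^2$ and $\rho(T)\le T\rho\le C\rho\log(1/\rho)$. This proves (a).

*Step 2.* We prove (b). Apply (a) and Markov's inequality to each block. With $\eta=C\rho(\log N)$, each $\widehat P_i$ is within $\eta$ of $P$ with probability at least $0.9$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-0.32k}\le N^{-2}$.

On that event, the selected ball has radius at most $2\eta$ and contains one of these estimates. Hence $\|\widetilde P-P\|_F\le3\eta$. The Borel–Cantelli lemma completes the proof. $\square$

**Proof of Theorem 2.** The assumptions give $\rho(T)\to0$ and $q^T\le1/N$. Thus (A.4) and (A.5) apply, and $\|\widehat\Omega-\Omega\|$, $\|\widehat P-P\|$, and $\mathcal E$ are all $o_P(1)$. Since $e^\tau\Omega e=0$, we have $e^\tau\beta(y)=0$ for $F$-almost every $y$. We consider only such $y$.

*Step 1.* We linearize $e^\tau\beta_T$. Iterating (A.1) gives
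$$e^\tau\beta_T=e^\tau\Theta^T\Delta_0+\sum_{j<T}a_j^\tau\xi_{T-j}-\sum_{j<T}a_j^\tau D_{T-j}\Delta_{T-j-1},$$
where $\Theta^T$ is the $T$-th power of $\Theta$ and $|a_j|\le q^j$. The first term is $O(1/N)=o(s)$. The last sum consists of martingale differences. By Lemmas 1(b) and 2, its mean square is at most
$$Cs^2\sum_{j<T}q^{2j}(j+2)^4\{q^{T-j-1}+\rho^2(T)\}=o(s^2).$$
The middle sum has mean square at most $Cs^2$. Thus, uniformly in $y$,
$$E(e^\tau\beta_T)^2\le Cs^2,\qquad E\Big(e^\tau\beta_T-\sum_{j<T}a_j^\tau\xi_{T-j}\Big)^2=o(s^2). \tag{A.6}$$

*Step 2.* We linearize $e^\tau\widehat b$. Let $w=\Omega^+b$. With probability tending to one, the $K$-th eigenvalue of $\widehat\Omega$ exceeds $c_0/2$. Then $\widehat b=\widehat\Omega\widehat w$ for some $\widehat w\in\widehat{\mathcal S}$ with $|\widehat w|=O_P(1)$. We have
$$(I-P)\widehat w=(\widehat P-P)\widehat w=o_P(1),\qquad\Omega\widehat w=b+o_P(1),$$
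so $|\widehat w-w|=o_P(1)$. It follows that $\int(\beta_T^\tau\widehat w-\beta^\tau w)^2d\widehat F=o_P(1)$.

By (A.6), $\int(e^\tau\beta_T)^2d\widehat F=O_P(s^2)$. The Cauchy–Schwarz inequality then gives
$$e^\tau\widehat b=\int(e^\tau\beta_T)(\beta_T^\tau\widehat w)\,d\widehat F=\int(e^\tau\beta_T)(\beta^\tau w)\,d\widehat F+o_P(s).$$
Conditioning on $\beta_T$ shows that replacing $\widehat F$ by $F$ changes the last integral by $O_P(s/\sqrt n)$.

Now apply the second part of (A.6) and the identity $\int\beta\beta^\tau w\,dF=b$. We obtain
$$e^\tau\widehat b=\Lambda+o_P(s),\qquad\Lambda=\sum_{j<T}z_j^\tau(\bar V_j-H_{T-j}b),\qquad z_j=H_{T-j}^*a_j.$$
Here $\bar V_j$ is the average of $Wf(Y)$ over the primary batch of step $T-j$. Both $\bar V_j$ and $H_{T-j}b$ have mean $Hb$, and they are independent of each other and of all the $z_i$.

*Step 3.* We study the variance. Given the $z_j$, the variable $\Lambda$ has mean zero and variance $\nu=\sum_jz_j^\tau Q_jz_j$. Since
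$$Ez_jz_j^\tau=Ha_ja_j^\tau H^\tau+\Sigma(a_j)/m_j,$$
we have $E\nu=\sigma^2$. The bounds $\|Q_j\|\le C/(\pi_jN)$ and $E|z_j|^2\le Cq^{2j}(1+r/m_j)$ give $\sigma\le Cs$.

Suppose $\Sigma_\delta\succeq c_0I$. By (A.3), $\Sigma(a)\succeq c|a|^2I$. Also $E\{Xf(Y)\}=\Sigma_Xb$ implies $Ef^2\ge b^\tau\Sigma_Xb$, and so $\operatorname{cov}\{Wf(Y)\}\succeq(Ef^2)\Sigma_\delta\succeq cI$. The term $j=0$ in (2.3) is then at least $cs^2$, as claimed in the theorem.

Next write $z_j=Ha_j+m_j^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are independent copies of $WX^\tau a_j-Ha_j$. By (C3), $E(u^\tau\zeta_i)^4\le C|a_j|^4$ for every unit vector $u$. Hence $\|\operatorname{cov}\zeta_i\|\le C|a_j|^2$ and $E|\zeta_i|^4\le Cr^2|a_j|^4$.

The random part of $z_j^\tau Q_jz_j$ splits into a linear sum, a diagonal quadratic sum, and an off-diagonal quadratic sum in the $\zeta_i$. Their variances are at most $C\|Q_j\|^2|a_j|^4$ times $1/m_j$, $r^2/m_j^3$, and $r/m_j^2$, respectively. Therefore
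$$E|\nu-\sigma^2|\le C\sum_{j<T}\frac{q^{2j}(1+r/m_j)}{\pi_jN\sqrt{m_j}}\le\frac{Cs^2}{\sqrt m},$$
and $\nu/\sigma^2\to1$ in probability.

*Step 4.* Given the $z_j$, the variable $\Lambda$ is a sum of independent centered terms, one for each observation in the remaining batches. By (C3), their conditional fourth moments add up to at most
$$C\sum_j\frac{|z_j|^4}{(\pi_jN)^3}\le\frac C{N^3}\Big(\sum_j\pi_j^{-3/2}|z_j|^2\Big)^2=O_P(s^4/N).$$
This is $o_P(\nu^2)$. By Lyapunov's theorem, the conditional distribution function of $\Lambda/\sqrt\nu$ converges in probability to the standard normal one. Bounded convergence and Slutsky's lemma finish the proof. $\square$

**Proof of Theorem 3(a).** We use the hypercube argument of Assouad (see Tsybakov (2009)). Averaging over many small coefficients is in the spirit of lower bounds for explained variation; see Verzelen and Gassiat (2018).

*Step 1.* We describe the models. For a $p\times r$ matrix $L$, a positive definite $\Psi$, and a unit vector $b$, let
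$$W\sim N(0,I_r),\qquad X\mid W\sim N(LW,\Psi),\qquad Y\mid(X,W)\sim N(b^\tau X,1).$$
This is a model (1.1) with
$$\Sigma_X=LL^\tau+\Psi,\quad\Gamma=L^\tau\Sigma_X^{-1},\quad\Sigma_\delta=(I+L^\tau\Psi^{-1}L)^{-1},\quad A=LL^\tau.$$
Moreover, $\beta(y)=-b\,\phi(y/\sigma_Y)/\sigma_Y$, where $\phi$ is the standard normal density and $\sigma_Y^2=\operatorname{var}Y$. The model belongs to $\mathcal G$ when the eigenvalues of $LL^\tau$ and $\Psi$ lie between fixed positive absolute constants and $c_0$ is small enough. In the primary sample,
$$Y\mid W\sim N(b^\tau LW,\ b^\tau\Psi b+1).$$

For $0<\alpha\le1/4$ and $\omega\in\{-1,1\}^{p-1}$, take
$$b=b_\omega=\big(\sqrt{1-\alpha^2},\ \alpha\omega^\tau/\sqrt{p-1}\big)^\tau.$$
For two such vectors $b$ and $\tilde b$, put $h=|b-\tilde b|$. Then $h^2\le\|bb^\tau-\tilde b\tilde b^\tau\|_F^2\le2h^2$.

*Step 2.* For each $J\in\{n,\ m,\ mn/r,\ m^2/r\}$, we choose $(L,\Psi)$ so that the Kullback–Leibler divergence between the laws of the data under $b$ and $\tilde b$ is at most $4Jh^2$. Let $u_1$ be the first coordinate vector of $\mathbb R^p$.

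(i) For $J=n$, take $L=(I_p,0)$ and $\Psi=I_p$. The validation law is fixed, and the divergence is $nh^2/4$.

(ii) For $J=m$, take $L=(I_p+b(u_1-b)^\tau,\ 0)$ and $\Psi=I_p$. The singular values of $L$ lie in $[1/2,3/2]$. Since $b^\tau L=(u_1^\tau,0)$, the primary law is fixed. The divergence is $m\|L-\tilde L\|_F^2/2\le3mh^2$.

In the remaining two cases, we assume $r\ge50p$ and integrate over a $p\times r'$ matrix $Z$ with independent $N(0,1/r')$ entries. Here $r'$ is $r$ or $r-1$. By Davidson and Szarek (2001, Theorem II.13), the singular values of $Z$ lie in $[1-\sqrt{p/r'}-x,\ 1+\sqrt{p/r'}+x]$ with probability at least $1-2e^{-r'x^2/2}$. Taking $x=1/4$, they lie in $[1/2,3/2]$ with probability at least $7/8$. We call such $Z$ good.

For centered normal laws with covariance matrices $\Sigma_1,\Sigma_2\succeq\lambda I$, the sum of the two directed divergences is
$$\tfrac12\operatorname{tr}\{\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\}\le\frac{\|\Sigma_1-\Sigma_2\|_F^2}{2\lambda^2}. \tag{A.7}$$

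(iii) For $J=mn/r$, take $r'=r$, $L=Z$, and $\Psi=I_p$. Condition on all the $W_i$, whose law is fixed, and put $G_{il}=W_i^\tau W_l/r$. The observed $X$'s and $Y$'s are jointly centered normal, with covariance matrix at least $I$.

As $|b|=1$, the only blocks that depend on $b$ are $\operatorname{cov}(X_i,Y_l)=G_{il}b$, for $i$ in the validation sample and $l$ in the primary sample. By (A.7), the divergence is at most $h^2\sum_{i,l}EG_{il}^2=mnh^2/r$. Good $Z$ give models in $\mathcal G$.

(iv) For $J=m^2/r$, let $r'=r-1$ and $\Pi=I_p-bb^\tau$. Take
$$L=(u_1,\ \Pi Z/\sqrt2),\qquad\Psi=I_p-\Pi/2.$$
Then $b^\tau L=(\sqrt{1-\alpha^2},0)$ and $b^\tau\Psi b=1$. The primary law depends on neither $\omega$ nor $Z$.

Let $G$ be the $m\times m$ Gram matrix of the last $r-1$ coordinates of the validation $W_i$, divided by $r-1$. Given the $W_i$, the stacked vectors $X_i-u_1W_{i1}$ are centered normal with covariance
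$$I+(G-I_m)\otimes\Pi/2\ \succeq\ I/2.$$
By (A.7), the divergence is at most
$$h^2E\|G-I_m\|_F^2=\frac{m(m+1)}{r-1}h^2\le\frac{4m^2h^2}r.$$
For good $Z$ and any $x\in\mathbb R^p$, we have $|L^\tau x|^2\ge x_1^2+|\Pi x|^2/8$. Since $b_1|b^\tau x|\le|x_1|+|\Pi x|$, this is at least an absolute multiple of $|x|^2$. Also $\|L\|\le2$, so the model lies in $\mathcal G$.

*Step 3.* Take $\alpha^2=\min\{1/16,(p-1)/(32J)\}$. If $\omega$ and $\tilde\omega$ differ in one coordinate, then $h^2=4\alpha^2/(p-1)$. The divergence is then at most $1/2$, and by Pinsker's inequality so is the total variation distance.

For uniform $\omega$, any estimator of any one coordinate of $\omega$ therefore errs with probability at least $1/4$. With probability at least $1/8$, it errs and $Z$ is good. In cases (i) and (ii), we regard the latter event as certain.

Let $\check\omega$ minimize $\|\check P-b_\omega b_\omega^\tau\|_F$, and let $\kappa\in[0,1]$ be its fraction of wrong coordinates. The triangle inequality gives $\|\check P-P\|_F^2\ge\alpha^2\kappa$. Since $E(\kappa\mathbf 1\{Z\text{ good}\})\ge1/8$, the event that $\kappa\ge1/16$ and $Z$ is good has probability at least $1/16$. Hence some model in $\mathcal G$ has $\|\check P-P\|_F^2\ge\alpha^2/16$ with probability at least $1/16$.

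Choose the smallest available $J$. If $r\ge50p$, then $1/J\ge s^2/2$. If $r<50p$, use $J=N$. In that case either $p\le m$, so that $s^2\le51/N$, or $p>m$, so that $p/N>1$. In all cases $\alpha^2\ge c\min(1,ps^2)$, which proves the first claim.

An estimator of $b_2/b_1$ with the wrong sign has error at least $\alpha/\sqrt{p-1}$. This is at least $cs$ when $ps^2\le1$, which proves the second claim. $\square$

**Proof of Theorem 3(b).** Let $v_1,\dots,v_p$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/p}$ in absolute value. Let $G_1,\dots,G_p,\varepsilon$ be standard normal and let $\iota$ be Bernoulli with mean $1/d$, all independent. For $\theta\in\{0,1\}$, put
$$W^\circ=\sqrt d\,\iota G_1v_1+\sum_{l\ge2}G_lv_l,\qquad X=(I+\theta v_2v_1^\tau)W^\circ,\qquad Y=G_2+\varepsilon.$$
Let $W$ consist of $W^\circ$ followed by $r-p$ independent standard normal coordinates. This is a model (1.1) with $\Sigma_W=I_r$.

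With $b=v_2-\theta v_1$, we have $b^\tau X=G_2$ and $E(X\mid b^\tau X)=v_2G_2$, so the linearity condition holds. Given $\iota=1$, $X$ is nondegenerate normal, and $E(Y\mid X)=b^\tau X$. Every dimension reduction subspace must therefore contain $b$, and $\mathcal S_{Y|X}=\operatorname{span}(b)$.

Further, $\beta(y)=-b\,\phi(y/\sqrt2)/\sqrt2$, and $I+\theta v_2v_1^\tau$ is well conditioned, which gives (C1). Conditioning on $\iota$ gives
$$\|E(|X|^2XX^\tau)\|\le C(d+p),\qquad\max_lEX_l^4\le C(1+d/p^2),$$
with an absolute constant $C$. Both models thus lie in $\mathcal P$.

The primary law does not depend on $\theta$. The validation data do not depend on $\theta$ either when all $m$ values of $\iota$ vanish, an event of probability $(1-1/d)^m\ge e^{-2m/d}$. The two projections are at Frobenius distance one. The two error probabilities therefore add up to at least $e^{-2m/d}$. $\square$

**Proof of Corollary 2.** Put $D_t=A_t-A$ and $\xi_t=C_t-A_t\beta$. These have mean zero, (A.1) holds, and $A$ is symmetric. The proof of Theorem 1 uses the design only through these facts and Lemma 1(a), which we now verify.

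For known $L$ and a unit vector $v$, (C2) gives $E|U|^2(U^\tau v)^2\le Cd$, and $E|U|^2\le Cp$. Hence $E|\xi_t|^2+E|D_tv|^2\le Cd/n_j$.

For replication data, independence of $X$ and the two errors gives $E|W_1|^2(W_2^\tau v)^2\le Cd$. Together with $E|V_t-V|^2\le Cp/n_j$, this yields $E|\xi_t|^2+E|D_tv|^2\le C(p/n_j+d/m_j)$. $\square$

## References

Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: An application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* **87**, 328-336.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* **13**, 225-235.

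Carroll, R. J. and Li, K. C. (1992). Measurement error regression with unknown link: Dimension reduction and data visualization. *J. Amer. Statist. Assoc.* **87**, 1040-1050.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* **73**, 1673-1692.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland, Amsterdam.

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* **34**, A1380-A1405.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**(18), 1-40.

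Ibragimov, R. and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28**, 453-468.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: An invariance law. *Ann. Statist.* **35**, 2143-2172.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580-610.

Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: Statistical theory of a class of bilinear forms. arXiv:2607.04743.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econom. Stud.* **89**, 2663-2686.

Nghiem, L. H., Hui, F. K. C., Müller, S. and Welsh, A. H. (2023). Likelihood-based surrogate dimension reduction. arXiv:2310.13858.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

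Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683-3710.

Wang, C., Yu, Z. and Zhu, L. P. (2021). On cumulative slicing estimation for high dimensional data. *Statist. Sinica* **31**, 223-242.

Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann. Statist.* **49**, 2079-2100.

Zhang, J., Zhu, L. P. and Zhu, L. X. (2014). Surrogate dimension reduction in measurement error regressions. *Statist. Sinica* **24**, 1341-1363.

Zhu, L. P., Zhu, L. X. and Feng, Z. H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* **105**, 1455-1466.
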